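# Optima Traced Through Gaussian Scale Space Attain the Goemans–Williamson Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a worst-case guarantee for optimization by smoothing. The score of a Max-Cut instance is blurred with an isotropic Gaussian, and the search variable is the correlation matrix of a second, centered Gaussian. The blur is removed in small steps. At each step, any local optimizer may move uphill to an approximate first-order stationary point. We show that on every weighted graph, every such path ends with an expected cut of at least $0.878\ldots$ times the maximum, up to an error that vanishes with the step size. For positive semidefinite binary quadratic scores the ratio is $2/\pi$. Both ratios match known hardness thresholds. Such a path can be computed in polynomial time from function evaluations alone, by a score-weighted covariance update. In contrast, we construct weighted graphs with maximum cut $1-\epsilon$ on which single-site Simulated Annealing, from a random start and with any temperature schedule, stays below $1/2+\epsilon$ for exponentially many steps with high probability.

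## 1. Introduction

Segmentation, grouping and matching often reduce to maximizing a discontinuous score with a very large number of local optima. Markov Chain Monte Carlo (MCMC) and Simulated Annealing (SA) are the usual general-purpose tools. Leordeanu and Hebert [12] proposed searching the Gaussian scale space of the score instead, using only score-weighted averages of random samples. They argued that a maximum of the heavily blurred score, followed as the blur is removed, usually ends at a *significant* optimum. They also found experimentally that their method was more effective than MCMC and SA.

We prove versions of both statements for binary quadratic problems. Our search variable is a full correlation matrix rather than a mean, and the scale follows a fixed schedule. In this setting, *every* optimum traced from coarse to fine in small steps meets the guarantee of the Goemans–Williamson algorithm [7], up to a vanishing error. No assumption is made on the graph, and the path may jump or branch. Single-site SA, on the other hand, can need exponential time to improve noticeably on a random guess. We begin with the two observations behind the result.

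## 2. Motivation

In [12] one Gaussian both blurs the score and represents what is known about the optimum. We give these two roles to two different Gaussians.

### 2.1. Tracing an optimum through scale

Following an optimum from an easy problem to a hard one goes back at least to Graduated Non-convexity [1]. The guarantee of Hazan et al. [9] assumes that the optima at successive scales are close to each other and lie in strongly concave regions. The bound of Mobahi and Fisher [13] depends on a complexity parameter of the objective. We know of no earlier approximation ratio for Gaussian continuation that holds on every instance of an NP-hard problem.

A point $s\in\mathbb R^n$ encodes the labeling $z=\operatorname{sgn}(s)\in\{\pm1\}^n$. We consider two kinds of scores.

- A **cut score** is $f(s)=\sum_{e=\{i,j\}}w_e\mathbf 1[z_iz_j=b_e]$, where $i\ne j$, $b_e\in\{\pm1\}$, $w_e\ge0$ and $\sum_e w_e=1$. Max-Cut is the case $b_e=-1$. General signs give binary labeling with attractive and repulsive terms, and unary terms can be written as edges to a reference variable.
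- A **positive semidefinite (PSD) score** is $f(s)=z^TMz$, where $M\succeq0$ and $\sum_{i,j}|M_{ij}|=1$.

Both take values in $[0,1]$ and have the form $a_0+\sum_{i\ne j}A_{ij}z_iz_j$, with $A$ symmetric and $\sum_{i\neq j}|A_{ij}|\le1$. We write OPT for the score of the best labeling.

### 2.2. Knowledge about pairs of variables

For these scores, searching over the mean alone is not enough. The blurred score at $\mu$ is
$$a_0+\sum_{i\ne j}A_{ij}\operatorname{erf}\Big(\frac{\mu_i}{\sigma\sqrt2}\Big)\operatorname{erf}\Big(\frac{\mu_j}{\sigma\sqrt2}\Big).$$
Any labeling that strictly beats its single-flip neighbors is therefore a local maximum over $[-1,1]^n$ at every scale $\sigma$.

We represent our knowledge by correlations instead. Let $\mathcal E$ be the set of PSD matrices with unit diagonal. At blur $\sigma^2=1-t$, we average the blurred score over centers drawn from $N(0,tX)$, with $X\in\mathcal E$. By the classical arcsine formula for Gaussian signs, the result is
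$$F_t(X)=\mathbb E_{s\sim N(0,\;tX+(1-t)I)}f(s)=a_0+\frac2\pi\sum_{i\ne j}A_{ij}\arcsin(tX_{ij}).\tag{1}$$

The maximum of $F_1$ is OPT. As $t\to0$, the function $(F_t-a_0)/t$ becomes linear, and maximizing it amounts to the semidefinite relaxation
$$\mathrm{SDP}=\max_{X\in\mathcal E}\Big(a_0+\sum_{i\ne j}A_{ij}X_{ij}\Big)\ge\mathrm{OPT}.$$
So the scale space joins a convex problem to the original one.

The distributions in (1) appear in Zwick's outward rotations [20], where they round one fixed solution of the relaxation. Nonconvex search over correlations [3] and natural evolution strategies [19] have been used as Max-Cut heuristics. Our question is what is guaranteed when $X$ is re-optimized locally at every scale.

## 3. Algorithm

We first state the main theorem, which does not depend on the local optimizer. For $t<1$, call $X\in\mathcal E$ **$\delta$-stationary** for $F_t$ if the derivative of $F_t$ at $X$ in the direction $Y-X$ is at most $\delta$ for every $Y\in\mathcal E$. Every local maximum is $0$-stationary.

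Let $K\ge4$ and $t_k=k/K$. A **trace** is a sequence $X_1,\dots,X_{K-1}\in\mathcal E$ such that:

1. $X_k$ is $K^{-2}$-stationary for $F_{t_k}$.
2. $F_{t_k}(X_k)\ge F_{t_k}(X_{k-1})-K^{-2}$ for $k\ge2$.

**Theorem 1:** There is an absolute constant $C$ such that the final value $V=F_{t_{K-1}}(X_{K-1})$ of every trace satisfies the following.

a). For a cut score, $V\ge\alpha\,\mathrm{SDP}-C/\sqrt K$, where $\alpha=0.87856\ldots$ is the Goemans–Williamson constant.

b). For a cut score, $V\ge1-2\sqrt{1-\mathrm{SDP}}-C/\sqrt K$.

c). For a PSD score, $V\ge\frac2\pi\,\mathrm{SDP}-C/\sqrt K$.

The proof is in Appendices A–C. All three bounds remain true with OPT in place of SDP, and the number of scales needed for a given additive error does not depend on $n$.

Freezing $X_1$ and removing all the blur at once would essentially give the algorithms of Goemans and Williamson [7] and Nesterov [14]. A trace instead keeps moving, through increasingly nonconvex problems, and it need not remain a good solution of the relaxation. At fine scales there can be stationary points that are barely better than a random guess (Theorem 3b). The content of Theorem 1 is that none of the worst-case guarantee is lost along the way.

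The constant $\alpha$ cannot be increased, because it is the integrality gap of the relaxation [6]. Beating it relative to OPT is NP-hard under the Unique Games Conjecture [11], and a recent preprint gives a proof without that conjecture [16]. Beating $2/\pi$ for PSD scores is NP-hard [2]. We do not use these results in our proofs.

Integrating a local gain along a path is familiar from the continuous greedy method [4] and from Subag's algorithm for spin glasses [18]. Conclusion c combines this with the positivity argument of Rietz [17] and Nesterov [14]. Conclusion a needs a further idea, because nearly violated edges can reduce the gain at fine scales. We use a single reference matrix to show that this loss is paid for by a surplus collected at coarser scales.

We now compute a trace from evaluations of $f$. Put $\zeta=1/(nK^3)$ and $h=1/(8K^2)$, and let $\|\cdot\|$ be the Frobenius norm.

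1. Set $X=I$ and $k=1$.
2. With $t=t_k$, draw independent $\mu_l\sim N(0,X)$ and $\xi_l\sim N(0,I)$ for $l=1,\dots,m$. Evaluate $f$ at $s_l=\sqrt t\,\mu_l+\sqrt{1-t}\,\xi_l$.
3. Set
$$\Delta=\frac1m\sum_{l=1}^mf(s_l)\,(\mu_l\mu_l^T-X)+\zeta X-X\Lambda X,$$
where the diagonal matrix $\Lambda$ is chosen to make the diagonal of $\Delta$ zero.
4. If $\|X^{-1/2}\Delta X^{-1/2}\|>\zeta/2$, replace $X$ by $X+h\Delta$ and return to step 2.
5. Otherwise record $X_k=X$. If $k=K-1$, stop. If not, increase $k$ by one and return to step 2.

A run in which $X$ ceases to be positive definite is counted as a failure.

**Theorem 2:** Let $f$ be a cut score or a PSD score, and let $m\ge C'n^6K^{15}$ for a sufficiently large absolute constant $C'$. With probability at least $0.9$, the algorithm stops after $O(n^2K^9)$ iterations and its recorded matrices form a trace.

The proof is in Appendix D. Since $0\le f\le1$, a sample from the last Gaussian has score at least $V-\epsilon$ with probability at least $\epsilon$. Take $K$ of order $\epsilon^{-2}$ and keep the best of $O(1/\epsilon)$ samples. With probability at least $0.8$ this gives a labeling of score at least $\alpha\,\mathrm{OPT}-\epsilon$, or $\frac2\pi\mathrm{OPT}-\epsilon$ for a PSD score. The number of evaluations and real arithmetic operations is polynomial in $n$ and $1/\epsilon$. We have not optimized the exponents.

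The sum in step 3 is the direction of the variance update of [12], written for a full matrix and multiplied by the average score. It is also related to the rank-$\mu$ update of CMA-ES [8]. The term $\zeta X$ inflates the covariance slightly, and plays the part of the logarithmic barrier in interior-point methods [15]. Finding $\Lambda$ takes one linear system with the positive definite matrix $(X_{ij}^2)$. The algorithm is never given the graph.

## 4. Comparison with Simulated Annealing

By single-site SA we mean the following chain. It starts at a uniformly random labeling. At each step it first chooses an inverse temperature $\beta\in[0,\infty)$, which may depend on the entire past. It then proposes to flip a uniformly random label, and accepts with probability $\min(1,e^{\beta(f_{\rm new}-f_{\rm old})})$. This covers Metropolis MCMC at a fixed temperature, as well as cooling and reheating schedules.

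**Theorem 3:** For every $\epsilon\in(0,1/4)$ there are $c>0$ and weighted Max-Cut instances, with arbitrarily large $n$ and $\mathrm{OPT}\ge1-\epsilon$, for which the following hold.

a). For every choice of temperatures, with probability at least $1-e^{-cn}$, single-site SA visits no labeling of score above $1/2+\epsilon$ in its first $e^{cn}$ steps.

b). For every $t\in(0,1)$ with $1-t^2\le\epsilon^2$, the function $F_t$ has a $0$-stationary point of value at most $1/2+\epsilon$.

The proof is in Appendix E. A random labeling scores $1/2$ on average. On the same instances, Theorem 1b shows that every trace reaches $1-2\sqrt\epsilon-C/\sqrt K$. Conclusion b shows that the passage through the coarse scales cannot be replaced by stationarity at a fine scale.

Lower bounds for the Metropolis process go back to Jerrum's work on cliques [10], and Chen et al. [5] treat general temperature schedules for independent sets. Our construction spreads the edge weight over many orders of magnitude, so that at any one temperature only a small part of the graph responds to the global trend.

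## 5. Conclusions

For cut scores and PSD scores, every optimum traced in small steps through the scale space (1) is significant in a precise sense. Up to a vanishing error, it attains the ratio at which the problem becomes hard to approximate. The result concerns search over correlations with a prescribed scale schedule, and does not apply to the isotropic iteration of [12]. Whether a similar theorem holds for problems with many labels, such as graph matching, remains open.

## 6. Appendix

In Appendices A–D, all implied constants are absolute.

### 6.1. Appendix A: Proof of Theorem 1, Conclusion a

For $X,Y\in\mathcal E$, write $x_e=b_eX_{ij}$ and $y_e=b_eY_{ij}$. Let $\langle\cdot\rangle$ denote the average over edges with weights $w_e$, and let $S=\max_{X\in\mathcal E}\langle x\rangle$. Then
$$F_t(X)=\frac12+\frac1\pi\langle\arcsin(tx)\rangle,\qquad \mathrm{SDP}=\frac{1+S}2.$$
If $X$ is $K^{-2}$-stationary for $F_t$, then
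$$\Big\langle\frac{y-x}{\sqrt{1-t^2x^2}}\Big\rangle\le\frac{\pi}{tK^2}\quad\text{for all }Y\in\mathcal E.\tag{2}$$

Let $r=0.68915\ldots$ be the root in $(0,1)$ of
$$(\pi/2+\arcsin r)\sqrt{1-r^2}=1+r.\tag{3}$$
This is the critical correlation of [7], and $\alpha=2/(\pi\sqrt{1-r^2})$. Define
$$\psi=\arcsin(tr),\qquad R(x)=\frac{\cos\psi}{\sqrt{1-t^2x^2}},$$
$$G_t(x)=\int_r^x(R(u)-1)\,du=\frac{\cos\psi}{t}\big(\arcsin(tx)-\psi\big)-(x-r).$$
Put $H=\partial_tG_t$ and $\gamma(t)=G_t(-1)$. By (3), $\gamma(1)=0$. Finally, let $L=8/3$ and
$$\chi(y)=\max_{\rho\le1}\big(\rho(r-y)-r\rho^2\big)=\begin{cases}(y-r)^2/(4r),&y\ge-r,\\-y,&y\le-r.\end{cases}$$
On $[-1,1]$ we have $\max(0,-y)\le\chi(y)\le1$.

We need two scalar inequalities, which are proved in Appendix B. In both, $0<t<1$.

**Lemma 1:** If $\gamma'(t)\ge0$, then $\gamma(t)\ge0$, the number $a=\gamma'/(1+L\gamma)$ lies in $[0,3/4]$, and
$$H(x)\ge a\big(\chi(x)+LG_t(x)\big)\quad\text{for all }x\in[-1,1].$$

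**Lemma 2:** If $D=-\gamma'(t)>0$, then $t>0.8$, and there is $\kappa$ with $0\le\kappa\le\min(LD,1/t)$ such that
$$H(x)\ge\kappa\,(R(x)-1)(x-y)-D\chi(y)\quad\text{for all }x,y\in[-1,1].$$

Let the reference matrix $Y$ attain
$$p=\min_{Y\in\mathcal E}\Big(\langle\chi(y)\rangle+L\big(S-\langle y\rangle\big)\Big).$$
Then $0\le p\le1$, where the upper bound comes from any optimum of the relaxation. Define
$$\Phi_t(X)=\langle x+G_t(x)\rangle=r+\frac{\cos\psi}{t}\Big(\pi F_t(X)-\frac\pi2-\psi\Big),\tag{4}$$
$$\Omega_k=\Phi_{t_k}(X_k)-S-p\,\gamma(t_k).$$
We will show that $\Omega_k\ge-O(K^{-1/2})$ for all $k$. First we bound $\partial_t\Phi_t=\langle H(x)\rangle$ at $t=t_k$ and $X=X_k$.

If $\gamma'\ge0$, then Lemma 1 and the minimality of $p$ give
$$\begin{aligned}\langle H(x)\rangle&\ge a\Big(\langle\chi(x)\rangle+L(S-\langle x\rangle)+L(\Phi_t(X)-S)\Big)\\&\ge a\,(p+Lp\gamma+L\Omega_k)=p\gamma'+La\,\Omega_k.\end{aligned}$$

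If $\gamma'<0$, we apply Lemma 2 on each edge, taking $y_e$ from the reference matrix. Using (2), $\langle x\rangle\le S$ and the bounds on $\kappa$, we get
$$\begin{aligned}\langle H(x)\rangle&\ge\kappa\langle R(x)(x-y)\rangle-\kappa\langle x-y\rangle-D\langle\chi(y)\rangle\\&\ge-O(K^{-2})-LD\,(S-\langle y\rangle)-D\langle\chi(y)\rangle=p\gamma'-O(K^{-2}).\end{aligned}$$

Thus in both cases there is $\lambda_k\in[0,2]$ with
$$\langle H(x)\rangle-p\gamma'(t_k)\ge\lambda_k\Omega_k-O(K^{-2}).\tag{5}$$

The power series of $\arcsin(tx)/t$ in $t$ is dominated coefficientwise by that of $\arcsin(t)/t$. Hence, uniformly in $x\in[-1,1]$,
$$G_t=O(t^2),\qquad\partial_t^2G_t=O\big((1-t)^{-3/2}\big),\qquad G_1-G_t=O\big(\sqrt{1-t}\big).$$
By (4), $\Phi_t$ is an increasing affine function of $F_t$ with slope at most $\pi/t$. The second condition of a trace, Taylor's formula in $t$, and (5) therefore give, for $1\le k\le K-2$,
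$$\Omega_{k+1}\ge\Big(1+\frac{\lambda_k}K\Big)\Omega_k-O(\varepsilon_k),\qquad\varepsilon_k=\frac1{K^2}\Big(\frac1{t_k}+\frac1{(1-t_{k+1})^{3/2}}\Big).\tag{6}$$
Note that $\sum_k\varepsilon_k=O(K^{-1/2})$.

At $t=1/K$, inequality (2) with an optimum of the relaxation gives $\langle x\rangle\ge S-O(1/K)$. So $\Omega_1\ge-O(1/K)$. Any product of the factors $1+\lambda_k/K$ is at most $e^2$, so iterating (6) yields $\Omega_k\ge-O(K^{-1/2})$.

Since $\gamma(t_{K-1})=O(K^{-1/2})$, we conclude that $\Phi_{t_{K-1}}(X_{K-1})\ge S-O(K^{-1/2})$. Solving (4) for $F_t$ and using (3),
$$\pi V\ge\frac\pi2+\arcsin r+\frac{S-r}{\sqrt{1-r^2}}-O(K^{-1/2})=\frac{1+S}{\sqrt{1-r^2}}-O(K^{-1/2}).$$
This is conclusion a. ∎

### 6.2. Appendix B: Proofs of Lemmas 1 and 2

Primes on functions of $x$ denote derivatives in $x$. We have $H(r)=0$ and
$$H'(x)=\partial_tR=\frac{R(R^2-1)}{t\cos^2\psi}=\frac{t\,(x^2-r^2)}{\cos\psi\,(1-t^2x^2)^{3/2}}.\tag{7}$$
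Since $H'$ is even, $H(x)+H(-x)=2H(0)$. In particular $\gamma'=2H(0)-H(1)$.

Put $v=\arcsin(tx)-\psi$. Differentiating $G_t$ in $t$ gives
$$tH(x)=xR-r-\frac{v}{t\cos\psi},\qquad\text{so}\qquad tH(0)=r\Big(\frac{2\psi}{\sin2\psi}-1\Big).\tag{8}$$
Using $\sin v/(t\cos\psi)=x-r/R$, we can rewrite this as
$$tH(x)=(R-1)(x-r)+\frac{r(R-1)^2}{R}-E(x),\qquad E(x)=\frac{v-\sin v}{t\cos\psi}.\tag{9}$$
We also use the cubic
$$q(x)=\int_r^x(u^2-r^2)\,du=\tfrac13(x-r)^2(x+2r).$$

**Proof of Lemma 1.** By (7), $H'\ge\frac{2}{t\cos^2\psi}(R-1)$, whether $R\ge1$ or $R\le1$. Integrating from $-1$ to $r$ gives $\gamma'\le\frac{2}{t\cos^2\psi}\gamma$. Hence $\gamma\ge0$.

By (7), $H(1)\ge0$ and $H(0)$ increases with $t$. By (8), the value of $H(0)$ at $t=1$ is $0.360\ldots<3/8$. Thus $0\le a\le\gamma'\le3/4$, and $La\le2$.

Let $g=H-LaG_t$. Then $g(r)=0$ and $g(-1)=a$, and we must show that $g\ge a\chi$. By (7),
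$$g'(x)=(x^2-r^2)\,\omega(x),\qquad\omega(x)=\frac{R-1}{x^2-r^2}\Big(\frac{R(R+1)}{t\cos^2\psi}-La\Big).$$
The first factor of $\omega$ is a difference quotient of an increasing convex function of $x^2$. The second is nonnegative, because $R\ge\cos\psi$ and $La\le2$. So $\omega$ is even, nonnegative, and nondecreasing in $|x|$. It follows that $g(x)+g(-x)=2g(0)$ and $g(1)\ge0$, and therefore $g(0)\ge a/2$.

*Case $0\le x\le1$.* For $x\ne r$, the ratio $g(x)/q(x)$ is an average of $\omega$ between $x$ and $r$, with weight $|u^2-r^2|$. It is thus at least $g(0)/q(0)$, and
$$g(x)\ge\frac a2\cdot\frac{q(x)}{q(0)}\ge\frac{a(x-r)^2}{2r^2}\ge a\chi(x).$$

*Case $-0.4\le x\le0$.* Here $g(x)\ge g(0)\ge a/2$, while $\chi(x)\le\chi(-0.4)<0.44$.

*Case $-1\le x\le-0.4$.* We claim that $g(|x|)\le g(1)$. This is clear if $|x|\ge r$. Otherwise $r-|x|<1-r$, so
$$g(|x|)\le\omega(r)\,q(|x|)\le\omega(r)\,q(1)\le g(1).$$
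Hence $g(x)=2g(0)-g(|x|)\ge g(-1)=a\ge a\chi(x)$. ∎

**Proof of Lemma 2.** By (7),
$$\gamma'\ge\frac t{\cos\psi}\Big(2q(0)-\frac{q(1)}{(1-t^2)^{3/2}}\Big).$$
We have $2q(0)/q(1)=5.69\ldots$, while $(1-t^2)^{-3/2}<4.7$ for $t\le0.8$. So $D>0$ forces $t>0.8$, and then $\psi>0.58$. By (8) and $1.16/\sin1.16>1.25$,
$$2tH(0)\ge r/2.$$

Let $R_1=R(1)$ and $N=R_1-1$. The number $N$ increases with $t$ and equals $0.390\ldots>1/L$ at $t=0.8$. We choose $\kappa=D/N$, so that $\kappa\le LD$.

Put $P=N-tD$. At $x=1$, identity (9) reads $tH(1)=N-rN/R_1-E(1)$, and $E(1)\ge0$. Since $D=H(1)-2H(0)$, we obtain
$$P\ge\frac{rN}{R_1}+\frac r2.\tag{10}$$
In particular $\theta=t\kappa=1-P/N$ lies in $(0,1)$, so $\kappa\le1/t$. It remains to show that
$$H(x)-\kappa(R-1)(x-y)\ge-D\chi(y).\tag{11}$$

*Case $x\le-r$.* Let $J(x)=H(x)-\kappa x(R-1)$. From (7) and $xR'=R^3/\cos^2\psi-R$,
$$tJ'=\frac{(1-\theta)R^3-R}{\cos^2\psi}+\theta.$$
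The right side is convex in $R>0$ and negative at $R=1$. So on $[r,1]$ the function $J$ first decreases and then possibly increases, and its maximum is at an endpoint. The endpoint values are $J(r)=0$ and $J(1)=2H(0)$.

Since $J(x)+J(-x)=2H(0)$, it follows that $J\ge0$ on $[-1,-r]$. On this interval we also have $0\le\kappa(R-1)\le D$. The left side of (11) is therefore
$$J(x)+\kappa(R-1)\,y\ge-D\max(0,-y)\ge-D\chi(y).$$

For the two remaining cases, put $Q(x)=H(x)-\kappa(R-1)(x-r)$ and $\rho=(R-1)/N\le1$. The left side of (11) equals $Q(x)-D\rho(r-y)$. By the definition of $\chi$, it suffices to prove $Q\ge rD\rho^2$. By (9), this is the inequality
$$\frac PN(R-1)(x-r)+\frac{r(R-1)^2}R-E(x)\ \ge\ \frac{r(N-P)}{N^2}(R-1)^2.\tag{12}$$

*Case $|x|\le r$.* Here $R\le1$ and $E\le0$, so the left side of (12) is at least $r(R-1)^2$. By (10), $(N-P)/N^2\le1/(4P)<1$. This proves (12).

*Case $x>r$.* We first show that
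$$E(x)\le\frac{r(R-1)^2}{2R^2}.\tag{13}$$
Since $1-1/R=(\cos\psi-\cos(\psi+v))/\cos\psi$, this is equivalent to
$$v-\sin v\le\tfrac12\tan\psi\,(1-\cos v)\big(1-\cos(2\psi+v)\big).$$
We have $0<v<\pi/2-0.58<1$. Convexity of $1-\cos$ on $[0,1]$ gives $v-\sin v\le\frac v2(1-\cos v)$. Also $1.16+v\le2\psi+v\le\pi$, so
$$\tan\psi\,\big(1-\cos(2\psi+v)\big)\ge0.65\,\big(1-\cos(1.16+v)\big)\ge v.$$
The last step holds because the difference of its two sides decreases in $v$ and equals $0.011\ldots$ at $v=1$. This proves (13).

Now divide (12) by $(R-1)^2$. Since $R$ is convex in $x$, we have $(x-r)/(R-1)\ge(1-r)/N$. The function $1/R-1/(2R^2)$ decreases for $R\ge1$. By (13), the left side minus the right side is then at least
$$\frac{P(1-r)}{N^2}+\frac r{R_1}-\frac r{2R_1^2}-\frac{r(N-P)}{N^2}=\frac1{N^2}\Big(P-\frac{rN}{R_1}-\frac{rN^2}{2R_1^2}\Big).$$
This is nonnegative by (10). ∎

### 6.3. Appendix C: Proof of Theorem 1, Conclusions b and c

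Let $V_k=F_{t_k}(X_k)$. By (1), Taylor's formula and the second condition of a trace,
$$V_{k+1}\ge V_k+\frac1K\,\partial_tF_t(X_k)\big|_{t=t_k}-O(\varepsilon_k),\tag{14}$$
with $\varepsilon_k$ as in (6). At $t=t_k$ and $X=X_k$, put $W_{ij}=(1-t^2X_{ij}^2)^{-1/2}$. Stationarity gives, for every $Y\in\mathcal E$,
$$\partial_tF_t(X)=\frac2\pi\sum_{i\ne j}A_{ij}W_{ij}X_{ij}\ge\frac2\pi\sum_{i\ne j}A_{ij}W_{ij}Y_{ij}-\frac1{tK^2}.\tag{15}$$

**Conclusion b.** Taking $Y=I$ in (15) and summing (14) shows that $V\ge V_k-O(K^{-1/2})$ for every $k$. So it suffices to find one good scale.

Let $\nu=1-\mathrm{SDP}$. We may assume $\nu\le1/4$, since otherwise the claim is trivial. Choose $t=t_k$ with $2\nu\le1-t\le2\nu+1/K$. Then $t\ge1/4$. For an optimum $Y$ of the relaxation, $\langle1-y\rangle=2\nu$, so (2) gives
$$\Big\langle\frac{1-x}{\sqrt{1-t^2x^2}}\Big\rangle\le\frac{2\nu}{\sqrt{1-t}}+O(K^{-2}).$$
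The inequality $\phi\le2\tan(\phi/2)$ for $0\le\phi<\pi$ yields
$$\arccos(tx)\le\frac{2(1-tx)}{\sqrt{1-t^2x^2}}\le\frac{2(1-x)}{\sqrt{1-t^2x^2}}+2\sqrt{1-t}.$$
Therefore
$$1-V_k=\frac1\pi\langle\arccos(tx)\rangle\le\frac4\pi\sqrt{2\nu}+O(K^{-1/2})\le2\sqrt\nu+O(K^{-1/2}).$$

**Conclusion c.** Let $\circ$ denote the entrywise product, and let $Y$ be an optimum of the relaxation. The matrix $W$ is the all-ones matrix plus a nonnegative combination of entrywise powers of $X$. By the Schur product theorem, $W\circ Y\succeq Y$. Since $M\succeq0$ and $W_{ii}=(1-t^2)^{-1/2}$,
$$\sum_{i\ne j}M_{ij}W_{ij}Y_{ij}\ge\mathrm{SDP}-\frac{\operatorname{tr}M}{\sqrt{1-t^2}}.$$
Insert this in (15) and sum (14). We have $V_1\ge\operatorname{tr}M-O(1/K)$ and $\frac1K\sum_k(1-t_k^2)^{-1/2}\le\pi/2$. The terms in $\operatorname{tr}M$ cancel, leaving $V\ge\frac2\pi\mathrm{SDP}-O(K^{-1/2})$. ∎

### 6.4. Appendix D: Proof of Theorem 2

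Extend $F_t$ to all positive definite $X$ by the expectation in (1), and let $\Gamma$ be its gradient. Differentiating the density of $\mu_l$ gives
$$\mathbb E\big[f(s_l)(\mu_l\mu_l^T-X)\big]=2X\Gamma X.$$

Let $\Pi$ be the orthogonal projection onto the symmetric matrices $B$ for which $X^{1/2}BX^{1/2}$ has zero diagonal. Its kernel consists of the matrices $X^{1/2}\Lambda X^{1/2}$ with $\Lambda$ diagonal. With $u_l=X^{-1/2}\mu_l\sim N(0,I)$, step 3 gives
$$\hat B:=X^{-1/2}\Delta X^{-1/2}=\Pi\Big(\frac1m\sum_lf(s_l)(u_lu_l^T-I)+\zeta I\Big).$$
Given the past, the mean of $\hat B$ is $B=\Pi(2X^{1/2}\Gamma X^{1/2}+\zeta I)$, and $\mathbb E\|\hat B-B\|^2\le n(n+1)/m$.

Call an iteration *accurate* if $\|\hat B-B\|\le\zeta/4$. By Markov's inequality, an iteration is inaccurate with probability $O(n^4K^6/m)$. Assume for now that all iterations are accurate. For a symmetric matrix $T$ with $\|T\|=1$, the variable $u_l^TTu_l$ has variance $2$. Hence $\|B\|\le\sqrt2+\zeta\sqrt n$, and $\|\hat B\|\le2$.

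*Progress.* An update replaces $X$ by $X^{1/2}(I+h\hat B)X^{1/2}$, which is positive definite and has unit diagonal. Let
$$U(X)=2F_t(X)+\zeta\log\det X.$$
When an update is made, $\|\hat B\|>\zeta/2$. The derivative of $U$ in the direction $\Delta$ is then $\operatorname{tr}(B\hat B)\ge\|\hat B\|^2/2$.

We have $|\Delta_{ij}|\le\|\hat B\|$ and $1-t^2\ge1/K$. By (1), the second derivative of $F_t$ in the direction $\Delta$ is at most $K^{3/2}\|\hat B\|^2$ in absolute value along the step. Also $\log\det(I+h\hat B)\ge h\operatorname{tr}\hat B-h^2\|\hat B\|^2$. So $U$ increases by at least
$$h\|\hat B\|^2\Big(\frac12-h(K^{3/2}+\zeta)\Big)\ge\frac{h\zeta^2}{16}.\tag{16}$$

*Stationarity.* When $X$ is recorded, $\|B\|\le3\zeta/4$. There is a diagonal matrix $\Lambda_0$ such that $Z=\Lambda_0-2\Gamma$ satisfies $X^{1/2}ZX^{1/2}=\zeta I-B$. Thus
$$Z\succeq\frac\zeta4X^{-1},\qquad\operatorname{tr}(ZX)\le2n\zeta.$$
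For $Y\in\mathcal E$, the matrix $Y-X$ has zero diagonal, so
$$2\operatorname{tr}\big(\Gamma(Y-X)\big)=\operatorname{tr}\big(Z(X-Y)\big)\le2n\zeta=2K^{-3}.$$
This gives the first condition of a trace.

*Ascent.* By (1), $\sum_{i\ne j}|\Gamma_{ij}|\le\frac2\pi\sqrt K$. At a recorded matrix,
$$\operatorname{tr}Z=\operatorname{tr}(ZX)+2\operatorname{tr}\big(\Gamma(X-I)\big)\le2\sqrt K.$$
By the inequality of arithmetic and geometric means, and since $K\ge4$,
$$0\le-\zeta\log\det X\le n\zeta\log\frac{\operatorname{tr}X^{-1}}n\le K^{-3}\log(8K^{7/2})\le2K^{-2}.\tag{17}$$
At scale $t_k$ we have $U(X_k)\ge U(X_{k-1})$. With (17), this gives the second condition of a trace.

*Number of iterations.* At each scale, $U$ starts at $-1$ or more and never exceeds $2$. By (16) there are at most $48/(h\zeta^2)$ updates per scale, and hence $O(n^2K^9)$ iterations in total. If $C'$ is large enough, a union bound shows that all of them are accurate with probability at least $0.9$. ∎

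### 6.5. Appendix E: Proof of Theorem 3

Let $J=\lceil6/\epsilon\rceil$ and $\eta=6/J$, so that $\epsilon/2\le\eta\le\epsilon$. Let $N$ be a large integer.

The graph has two sides, each divided into $J$ classes. Class $j$ consists of $n_j=2^jN$ pairs of *partners*. Each vertex $u$ in class $j$ has mass $d_u=d_j=1/(2Jn_j)$, so each side has total mass $1$. There are two kinds of edges:

- Vertices $u,v$ on opposite sides are joined with weight $d_ud_v$.
- Partners $u,u'$ are joined with weight $\eta d_u$.

The two kinds have total weights $1$ and $\eta$. The score is the cut weight divided by $1+\eta$. Separating the two sides gives $\mathrm{OPT}\ge1/(1+\eta)\ge1-\epsilon$.

**Conclusion a.** Let $M_1$ and $M_2$ be the sums $\sum_ud_uz_u$ over the two sides. The cut weight is at most $(1-M_1M_2)/2+\eta$. So the score is at most $1/2+\epsilon$ as long as
$$|M_1|,\,|M_2|\le\eta/3=2/J.\tag{18}$$

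Suppose that (18) holds, and absorb the factor $1+\eta$ into $\beta$. Flipping a vertex $u$ on the first side changes the cut weight by $d_uz_u(M_2+\eta z_{u'})$, and changes $M_1$ by $-2d_uz_u$.

If $u$ agrees with its partner, the flip is accepted. Pairs that disagree contribute nothing to $M_1$. Hence the agreeing pairs contribute exactly $-2M_1/n$ to the expected change in $M_1$.

Each disagreeing pair in class $j$ contributes
$$\frac{2d_j}n\Big(e^{-\beta d_j(\eta+M_2)}-e^{-\beta d_j(\eta-M_2)}\Big).$$
Put $\lambda=2\beta\eta/3$. By (18) and $2d_jn_j=1/J$, these contributions add up to $b/n$, where
$$|b|\le\frac1J\sum_{j=1}^J\big(e^{-\lambda d_j}-e^{-2\lambda d_j}\big)\le\frac1J.$$
The sum telescopes because $2d_j=d_{j-1}$. This bound holds at every temperature.

Let $\tau^*$ be the first time at which (18) fails. For $i<\tau^*$, let $\xi_i$ be the increment of $M_1$ at step $i$ minus its conditional mean, and put $\xi_i=0$ afterwards. For $\tau\le\tau^*$,
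$$M_1(\tau)=\Big(1-\frac2n\Big)^\tau M_1(0)+\sum_{i<\tau}\Big(1-\frac2n\Big)^{\tau-1-i}\Big(\frac{b_i}n+\xi_i\Big).$$
All masses are at most $C_J/n$ for a constant $C_J$. We bound the three parts of this expression, with $c_J>0$ depending only on $J$.

- The terms in $b_i$ add up to at most $1/(2J)$ in absolute value.
- By Hoeffding's inequality, $|M_1(0)|\le1/(2J)$ except with probability $2e^{-c_Jn}$.
- The $\xi_i$ are martingale differences bounded by $4C_J/n$, and the squares of their coefficients add up to at most $n/2$. By Azuma's inequality, for each fixed $\tau$ their weighted sum is at most $1/J$ in absolute value, except with probability $2e^{-c_Jn}$.

The same argument applies to $M_2$. Take $c=c_J/3$. For large $N$, a union bound over $\tau\le e^{cn}$ shows that $\tau^*>e^{cn}$ with probability at least $1-e^{-cn}$.

**Conclusion b.** Let $X$ be the Gram matrix of unit vectors that are opposite for partners and orthogonal otherwise. Then $F_t(X)\le(1/2+\eta)/(1+\eta)\le1/2+\epsilon$.

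Let $Y\in\mathcal E$ be the Gram matrix of unit vectors $v_u$. Let $\mathbf m_1$ and $\mathbf m_2$ be the sums $\sum_ud_uv_u$ over the two sides, and let $T=\sum d_u|v_u+v_{u'}|^2$, summed over all pairs of partners. The derivative of $F_t$ at $X$ in the direction $Y-X$ is a positive multiple of
$$-\mathbf m_1\cdot\mathbf m_2-\frac{\eta\,T}{2\sqrt{1-t^2}}.$$
By the Cauchy–Schwarz inequality, $|\mathbf m_1|^2+|\mathbf m_2|^2\le T/2$, so the first term is at most $T/4$. Since $\sqrt{1-t^2}\le\epsilon\le2\eta$, the derivative is nonpositive. Hence $X$ is $0$-stationary. ∎
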